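\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper, margin=1in]{geometry}

\title{Tight additive complexity bounds for strip approximations\\ of the discrete Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\SUM}{\mathrm{SUM}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\maketitle

\begin{abstract}
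For circuits which use only additions, or only the boolean $\vee$, we prove that any set of $O(n^2)$ strip patterns of bounded width and density, with total size $\Omega(n^3)$, requires $\Omega(n^2\log^3 n)$ operations on an $n\times n$ image. This improves Khanipov's $\Omega(n^2\log n)$ bound and is the best possible bound for the class. We also determine how the cost of the Hough transform in this model depends on accuracy. If every line is replaced by a pattern with one pixel per column and vertical deviation at most $C$, where $1\leqslant C\leqslant\log_2 n$, then the best choice of patterns costs $\Theta(n^2\log^3 n/C^2)$ operations. Hence the superpixel algorithm of Kazimirov and Nikolaev is asymptotically optimal for constant deviation, and the logarithmic deviation of the fast Hough transform is unavoidable at cost $O(n^2\log n)$.
\end{abstract}

\section{Introduction}

The Radon transform assigns to a function on the plane its integrals over straight lines~\cite{deans}. In the discrete version used in image processing, the Hough transform, an $n\times n$ image is summed over \emph{patterns}, that is, sets of pixels which follow the lines
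\begin{equation}\label{lines}
y=\frac{e}{n-1}\,x+\beta,\qquad e\in\{0,\dots,n-1\},\quad \beta\in\mathbb{Z},\quad |\beta|<n.
\end{equation}
Other directions are obtained by symmetry. Summing each pattern separately takes $\Theta(n^3)$ additions.

How much can be saved depends on how closely the patterns must follow the lines. For rounding to the nearest pixel, Khanipov~\cite{ensemble} gave an $O(n^3/\log n)$ algorithm, and Nikolaev et al.~\cite{asd} an $O(n^{8/3})$ one. The fast Hough transform (FHT)~\cite{bradyyong,gotz,brady} needs only $O(n^2\log n)$ additions, but its patterns deviate from the lines by about $\frac16\log_2 n$ pixels~\cite{karpenko}. Brady~\cite[section 3.4]{brady} reduced this error by subdividing pixels. Developing his idea, Kazimirov and Nikolaev~\cite{sp} obtained the algorithm FHT2SP, which has constant deviation and uses $O(n^2\log^3 n)$ additions.

On the other side, Khanipov~\cite{khanipov} proved an $\Omega(n^2\log n)$ lower bound for addition-only computation, using a theorem on boolean linear operators~\cite[theorem 3.12]{CLB}. His bound holds for the FHT patterns, where it is tight, and for every set of $\Theta(n^2)$ strip patterns of bounded width and density with total size $\Omega(n^3)$. The latter class describes transforms with constant deviation and leaves the choice of pixels inside each strip free. To our knowledge, no better lower bound has been published for this class, so a gap of $\log^2 n$ has remained.

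We close this gap. In the same model and under the same hypotheses as in~\cite{khanipov} we prove the lower bound
\[
\Omega(n^2\log^3 n),
\]
and show that some members of the class attain it (corollary~\ref{strip_cor} and proposition~\ref{tight_prop}). The underlying theorem~\ref{main} allows the width of the strips to grow. It implies that for $1\leqslant C\leqslant\log_2 n$ the cheapest approximation of the lines~(\ref{lines}) by one pixel per column with deviation at most $C$ takes
\[
\Theta\bigl(n^2\log^3 n\,/\,C^2\bigr)
\]
additions (theorem~\ref{tradeoff}). The FHT and FHT2SP lie at the two ends of this range. The lower bounds hold for circuits of arbitrary depth and also for the boolean $\vee$. They do not apply to circuits with subtraction.

The three logarithms have different origins. A partial sum passes through about $\log n$ length scales on its way to an output. The convex hull of its pixels can only get thicker, so at a typical scale the thickness grows by $O(C/\log n)$. This forces the gates to resolve slopes finely, which costs a factor $\log n/C$. The last factor comes from heights. Two partial sums with a common part and slightly different slopes drift apart vertically, and we show that in a small circuit this makes the heights of gates spread out on the scale $C/\log n$.

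Studying a stored sum through the convex hull of its points is a standard device in semigroup range searching~\cite{chazelle,bcp}. Our use of the chain rule to find a scale at which two variables are almost independent is in the spirit of Tao's entropy decrement argument~\cite{tao}. The upper bounds rest on the idea of~\cite{brady,sp}; the new contribution is the lower bound.

Section~\ref{model} defines the model. Section~\ref{hulls} studies the convex hulls of gates and section~\ref{heights} the distribution of their heights. Section~\ref{strips} derives the bound for strip patterns, section~\ref{fht} applies it to the Hough transform, and section~\ref{conclusion} lists some open questions.

\section{Image patterns and complexity}\label{model}

The pixels of an image of width $n\geqslant2$ are the integer points $(x,y)$ of a rectangle with $0\leqslant x<n$. A \emph{pattern} is a non-empty set of pixels. A \emph{family} $\cL$ is a finite list of patterns, and $|\cL|$ is its length. Repetitions are allowed. An \emph{incidence} is a pair $(p,L)$ with $L$ a member of $\cL$ and $p\in L$. The \emph{volume} $V(\cL)$ is the number of incidences. Logarithms are binary, $|I|$ is the length of an interval $I$, and $\underline I$ is its left endpoint.

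We use the circuit model of~\cite{khanipov,CLB}. A \emph{circuit} is a directed acyclic graph whose sources are the pixels. Every other node, called a gate, sums the values of its predecessors. The circuit \emph{computes} $\cL$ if for each $L\in\cL$ some output node holds the sum over $L$. Its \emph{size} is the number of edges. The least size is denoted by $\SUM(\cL)$ for summation in $(\mathbb{N},+)$ and by $\OR(\cL)$ for $(\{0,1\},\vee)$. The least numbers of gates in circuits of fanin at most two are $\SUM2(\cL)$ and $\OR2(\cL)$. We call these the \emph{four measures}.

\begin{proposition}[{see \cite{khanipov}}]\label{measures}
Each of the four measures is at least $\frac12\OR(\cL)$.
\end{proposition}
\begin{proof}
In both semigroups the output for $L$ is reachable from the pixels of $L$ and from no others. This property is equivalent to computing $\cL$ with $\vee$. A gate of fanin at most two accounts for at most two edges.
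\end{proof}

A line has \emph{elevation} $e\in\{0,\dots,n-1\}$ if its slope is $e/(n-1)$. A \emph{strip of width $C$ and elevation $e$} is the set of points within Euclidean distance $C/2$ of such a line.

\begin{definition}[\cite{khanipov}]\label{strip_def}
A set of distinct patterns is a strip pattern set of width $C$ and density $Q$ if each pattern lies in a strip of width $C$, and at most $Q$ patterns can share a pixel while lying in strips of width $C$ and of one elevation.
\end{definition}

We need the density condition only on average over short vertical intervals.

\begin{definition}\label{family_def}
Let $C,Q\geqslant1$. A family $\cL$ is a $(C,Q)$-family if each member $L$ is assigned a line of some elevation $e_L$, its \emph{axis}, so that:
\begin{enumerate}
\item every pixel of $L$ is within vertical distance $C$ of the axis;
\item for every column $x$, elevation $e$ and bounded real interval $I$, there are at most $Q(|I|+C)$ incidences $((x,y),L)$ with $e_L=e$ and $y\in I$.
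\end{enumerate}
\end{definition}

\begin{proposition}\label{strip_family}
A strip pattern set of width $C$ and density $Q$ is a $(\max(C,1),Q)$-family.
\end{proposition}
\begin{proof}
Take the central lines of the strips as axes. Slopes lie in $[0,1]$, so vertical distances are at most $C/\sqrt2$. The interval $I$ contains at most $|I|+1$ integers, and each pixel belongs to at most $Q$ patterns of elevation $e$.
\end{proof}

\section{Convex hulls of gates}\label{hulls}

In this section polygons are compact and convex, and may be points or segments. A polygon $K$ is bounded above by a concave function $U$ and below by a convex function $D$, both defined on its horizontal projection. The chord length $t_K=U-D$ is concave.

\begin{definition}
The \emph{thickness} of $K$ is $w_K=\max t_K$. Its \emph{core} is the interval $\{z\mid t_K(z)\geqslant w_K-1\}$, and $\ell_K$ is the length of the core. Its \emph{apex} $(c_K,u_K)$ is the upper end of a longest vertical chord.
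\end{definition}

A \emph{band} of slope $a$ and thickness $w$ is a set $\{(z,y)\mid f(z)-w\leqslant y\leqslant f(z)\}$, where $f$ is an affine function of slope $a$. Since the concave function $U$ nowhere exceeds the convex function $D+w_K$, there is an affine function $f_K$ with $U\leqslant f_K\leqslant D+w_K$. Thus $K$ lies in a band of thickness $w_K$ with upper border $f_K$. All three functions agree at $c_K$, so
\[
f_K(z)=u_K+a_K(z-c_K)
\]
for some slope $a_K$. We fix one choice of the apex and of $a_K$ for every polygon.

\begin{lemma}\label{polygon}
\leavevmode
\begin{enumerate}
\item If $K\subseteq K'$ and $\delta=w_{K'}-w_K$, then $|c_K-c_{K'}|\leqslant(1+\delta)\ell_{K'}$ and $0\leqslant f_{K'}(c_K)-u_K\leqslant\delta$.
\item If $K$ lies in a band of slope $a$ and thickness $w_K+\delta$, then $|a-a_K|\,\ell_K\leqslant2+\delta$.
\item The horizontal projection of $K$ has length at most $(1+w_K)\ell_K$.
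\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta\geqslant0$ and $t_{K'}(z)\geqslant w_{K'}-\delta$. By concavity, $c_{K'}+(z-c_{K'})/(1+\delta)$ belongs to the core of $K'$, as does $c_{K'}$. Taking $z=c_K$ gives the first inequality of item~1. Taking $K'=K$ and $\delta=w_K$ shows that the projection, contracted by the factor $1+w_K$, lies in the core. This is item~3. The second inequality of item~1 holds because a chord of length $w_K$ with upper end $(c_K,u_K)$ fits in the band of $K'$.

For item~2 let $f$ be the upper border of the band. On the core of $K$ the chords have length at least $w_K-1$, so $0\leqslant f-U\leqslant1+\delta$ and $0\leqslant f_K-U\leqslant1$. Hence the affine function $f-f_K$ takes values in $[-1,1+\delta]$ on an interval of length $\ell_K$.
\end{proof}

\begin{lemma}\label{interpolation}
If $K\subseteq K'$, then the polygons $K(\theta)=(1-\theta)K+\theta K'$, $0\leqslant\theta\leqslant1$, increase with $\theta$, and $\ell_{K(\theta)}$ is continuous in $\theta$.
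\end{lemma}
\begin{proof}
For $\theta<\theta'$ we have $K(\theta)=(1-\theta')K+(\theta'-\theta)K+\theta K'\subseteq K(\theta')$. The polygons $K(\theta)$ are the sections of the polytope $\operatorname{conv}(\{0\}\times K\cup\{1\}\times K')$. So $t_{K(\theta)}(z)$ is a concave piecewise linear function of $(\theta,z)$ on a polygon, and $w_{K(\theta)}$ is piecewise linear in $\theta$. Over each closed interval on which $w_{K(\theta)}$ is linear, the set $\{(\theta,z)\mid t_{K(\theta)}(z)\geqslant w_{K(\theta)}-1\}$ is a polygon that projects onto the whole interval. The lengths of its sections are therefore continuous there.
\end{proof}

From now until the end of section~\ref{heights} we fix a $(C,Q)$-family $\cL$ of volume $V$ on an image of width $n$, and a circuit of size $S$ that computes it. Put
\begin{equation}\label{parameters}
m=\frac{V}{C|\cL|},\qquad k=\Bigl\lfloor\frac{\log m}{4}\Bigr\rfloor,\qquad M=\frac{4QC^2n}{Vk^2}.
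\end{equation}
We assume that $m$ exceeds a sufficiently large absolute constant. All constants hidden in $O(\cdot)$ in these two sections are absolute. Our aim is to show that $MS=\Omega(k)$.

Call a pattern \emph{long} if it has at least $Cm/2$ pixels. Let $\Omega$ be the set of incidences of long patterns, with the uniform probability measure $\Pr$. Then $|\Omega|\geqslant V/2$. A pattern has at most $3C$ pixels in a column, so the projection of a long pattern has length at least
\begin{equation}\label{span}
m/6-1\geqslant(2k+1)2^{3k}.
\end{equation}
In particular, $n-1\geqslant(2k+1)2^{3k}$.

Now \emph{stretch the vertical coordinate by the factor $k/C$}. All heights and slopes below refer to the stretched plane. Each pattern lies in a band of thickness $2k$ around its axis. The possible slopes of axes form an arithmetic progression with step
\begin{equation}\label{step}
\frac{k}{C(n-1)}\leqslant2^{-3k}.
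\end{equation}
For an incidence $\omega=((x,y),L)\in\Omega$ let $a$ denote the slope of the axis of $L$.

Assign to each node of the circuit the convex hull of the pixels from which it is reachable. These hulls increase along edges, and we interpolate them along each edge as in lemma~\ref{interpolation}. For each $\omega$ fix a path from its pixel to the output for $L$. The path gives an increasing family of polygons which starts at the pixel and ends at $\operatorname{conv}L$. The core length varies continuously and is initially zero. By~(\ref{span}) and item~3 of lemma~\ref{polygon}, it is at least $2^{3k}$ at the end. So the following definition makes sense.

\begin{definition}
For a \emph{level} $j\in\{0,\dots,3k\}$ let $K_j$ be the first polygon on the path of $\omega$ with core length $2^j$, and let $E_j$ be the edge on which it first occurs. Write $w_j,c_j,u_j,a_j$ for the parameters of $K_j$, and put
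\[
R_j=2^{-j}|x-c_j|+2^j|a-a_j|,\qquad \Lambda_j(z)=u_j+a(z-c_j).
\]
\end{definition}

Thus $\Lambda_j$ is the line through the apex of $K_j$ parallel to the axis of $L$. All these objects are random variables on $\Omega$. The polygon $K_j$ depends only on $j$ and $E_j$, since it is the first polygon on that edge with core length at least $2^j$.

One edge may serve several levels. Let $\tau(E)$ be the largest level $i$ such that some polygon on the edge $E$ has core length at least $2^i$, if there is such a level. Then
\begin{equation}\label{tau}
\tau(E_j)\geqslant j,\qquad\text{and}\qquad E_i=E_j\quad\text{for } j\leqslant i\leqslant\tau(E_j).
\end{equation}

\begin{lemma}\label{chain}
For every $\omega\in\Omega$:
\begin{enumerate}
\item $0\leqslant w_0\leqslant\dots\leqslant w_{3k}\leqslant2k$ and $\sum_{j=0}^{3k}R_j\leqslant32k$;
\item $|\Lambda_j(z)-\Lambda_i(z)|\leqslant w_j-w_i+R_j(R_i+R_j)$ for all $i<j$ and all $z$;
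\item $|\Lambda_j(x)-y|\leqslant2k$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The polygons $K_j$ are nested, contain the pixel, and lie in the band of thickness $2k$ around the axis. This gives item~3 and the first part of item~1. Put $w_{-1}=0$, $w_{3k+1}=2k$ and $\delta_i=w_i-w_{i-1}$. Apply lemma~\ref{polygon} to consecutive polygons, starting with the pixel and ending with the band. We get
\[
|x-c_j|\leqslant\sum_{i=0}^{j}(1+\delta_i)2^i,\qquad
|a-a_j|\leqslant\sum_{i=j}^{3k}(2+\delta_{i+1})2^{-i}.
\]
Summing the geometric progressions,
\[
\sum_jR_j\leqslant2\sum_{i=0}^{3k}(1+\delta_i)+2\sum_{i=0}^{3k}(2+\delta_{i+1})\leqslant26k+6\leqslant32k.
\]
For item~2 write
\[
\Lambda_j(z)-\Lambda_i(z)=\bigl(f_{K_j}(c_i)-u_i\bigr)+(a-a_j)(c_i-c_j).
\]
The first term lies in $[0,w_j-w_i]$ by lemma~\ref{polygon}. In the second, $|a-a_j|\leqslant2^{-j}R_j$ and $|c_i-c_j|\leqslant2^j(R_i+R_j)$.
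\end{proof}

\section{Distribution of heights}\label{heights}

By lemma~\ref{chain}, at a typical level the edge $E_j$ confines the pair $(x,a)$ to a rectangle of area $O(1)$. It also nearly determines the height of $\Lambda_j$ over that rectangle. The density condition says that these heights are spread out on the scale $k$. We will show that in a small circuit they are spread out on the scale $O(1)$, so that a typical edge serves few incidences.

We use the $k$ levels $\cJ=\{k+1,\dots,2k\}$. A dyadic interval is an interval $[r2^i,(r+1)2^i)$ with $r,i\in\mathbb{Z}$. Let $X_i$ be the dyadic interval of length $2^i$ containing $x$, and let $A_i$ be the dyadic interval of length $2^{-i}$ containing $a$. A \emph{$(j,b)$-box} is a product $X\times A$ of dyadic intervals of lengths $2^{j-b}$ and $2^{-j-b}$. Its area is $4^{-b}$.

\begin{definition}\label{property}
For an integer $b$ with $2\leqslant b\leqslant k$, property $\cP(b)$ states that there are measures $\mu_j$ on $\Omega$, $j\in\cJ$, with $0\leqslant\mu_j\leqslant\Pr$ pointwise, such that:
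\begin{enumerate}
\item $\sum_{j\in\cJ}\bigl(1-\mu_j(\Omega)\bigr)\leqslant k/b$;
\item $\mu_j$ is supported on incidences with $R_j\leqslant b^7$ and $\tau(E_j)-j<b^7$;
\item for every $(j,b)$-box $X\times A$ and every bounded interval $I$,
\[
\mu_j\bigl\{(x,a)\in X\times A,\ \Lambda_j(\underline X)\in I\bigr\}\leqslant M4^{-b}\bigl(|I|+b^7\bigr).
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{base}
$\cP(b)$ holds if $b\leqslant k$ and $b^7\geqslant40k$.
\end{lemma}
\begin{proof}
Take $\mu_j=\Pr$. Item~1 is trivial, and item~2 follows from $R_j\leqslant32k$ and $\tau(E_j)\leqslant3k$. The interval $X$ contains $2^{j-b}$ integers. Since $|A|\geqslant2^{-3k}$, by~(\ref{step}) the interval $A$ contains at most $2\cdot2^{-j-b}Cn/k$ possible slopes. Fix $x$ and $a$. By item~3 of lemma~\ref{chain}, the condition $\Lambda_j(\underline X)\in I$ confines $y$ to an interval of length $|I|+4k$. Undoing the stretching and using definition~\ref{family_def}, we find at most $QC(|I|+5k)/k$ such incidences. Multiplying the three counts and dividing by $|\Omega|\geqslant V/2$ gives $M4^{-b}(|I|+5k)$.
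\end{proof}

\begin{lemma}\label{cells}
Let the measures $\mu_j$ witness $\cP(b)$, and put $\lambda=b^7$. Then:
\begin{enumerate}
\item at most $\lambda S$ pairs $(j,E)$ satisfy $\mu_j\{E_j=E\}>0$;
\item at most $9\lambda^3S$ triples $(j,E,B)$, with $B$ a $(j,0)$-box, satisfy $\mu_j\{E_j=E,\ (x,a)\in B\}>0$;
\item $\mu_j\{E_j=E,\ (x,a)\in B\}\leqslant2M\lambda4^{-b}$ for every edge $E$ and every $(j,b)$-box $B$;
\item $MS\geqslant k/(36\lambda^4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item~1 follows from $0\leqslant\tau(E)-j<\lambda$. The pair $(j,E)$ determines $c_j$, $u_j$ and $a_j$. The condition $R_j\leqslant\lambda$ then leaves at most $(2\lambda+1)^2\leqslant9\lambda^2$ choices for the $(j,0)$-box, which gives item~2.

In item~3 let $B=X\times A$. If the mass is positive, then $|\underline X-c_j|\leqslant(\lambda+1)2^j$. As $a$ ranges over $A$, the value $\Lambda_j(\underline X)=u_j+a(\underline X-c_j)$ stays in an interval of length $(\lambda+1)2^{-b}\leqslant\lambda$. Now use item~3 of definition~\ref{property}.

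A $(j,0)$-box consists of $4^b$ boxes of type $(j,b)$. So each triple in item~2 has mass at most $2M\lambda$, and $k/2\leqslant\sum_j\mu_j(\Omega)\leqslant18\lambda^4MS$.
\end{proof}

It therefore suffices to prove $\cP(b)$ for a constant $b$. We will descend to it from the large values of $b$ given by lemma~\ref{base}. The next lemma says that in a small circuit the edge $E_j$ carries little information about the finer binary digits of $x$ and $a$. Here $H$ is the Shannon entropy in bits under $\Pr$. We use its standard properties and Pinsker's inequality, in the weak form that the total variation distance is at most the square root of the relative entropy~\cite{cover}.

\begin{lemma}\label{entropy}
Suppose that $MS\leqslant k$ and that $\cP(h)$ holds. Then the non-negative numbers
\[
\Delta_j=2h-H(X_{j-h},A_{j+h}\mid E_j,X_j,A_j)
\]
satisfy $\sum_{j\in\cJ}\Delta_j=O(k\log h)$.
\end{lemma}
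\begin{proof}
Put $\lambda=h^7$ and let $\mu_j$ witness $\cP(h)$. A \emph{fine cell} of level $j$ is an event obtained by fixing $(E_j,X_{j-h},A_{j+h})$. A \emph{coarse cell} is obtained by fixing $(E_j,X_j,A_j)$. Let $p_1(\omega)$ and $p_0(\omega)$ be the probabilities of the fine and coarse cells containing $\omega$. Then
\[
\Delta_j=\Ex\log(4^hp_1/p_0),
\]
and the logarithm never exceeds $2h$.

By item~3 of lemma~\ref{cells}, a fine cell with $p_1>4M\lambda4^{-h}$ has $\mu_j$-mass less than half its probability. So these cells have total probability at most $2(1-\mu_j(\Omega))$, which sums over $j$ to at most $2k/h$.

Now consider coarse cells with $p_0<M\lambda^{-4}$, summing again over $j$. Those of zero $\mu_j$-mass have total probability at most $k/h$. By item~2 of lemma~\ref{cells}, the others have total probability at most $9MS/\lambda\leqslant k/h$.

Outside these exceptional cells $4^hp_1/p_0\leqslant4\lambda^5$. Hence $\sum_j\Delta_j\leqslant k\log(4\lambda^5)+2h\cdot4k/h$.
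\end{proof}

The idea of the descent is as follows. An edge somewhat below level $j$ nearly determines the height of $\Lambda_j$ near $x$, but leaves some digits of $a$ almost uniform. An edge somewhat above level $j$ lets us move to another pixel, at horizontal distance $d$, along almost the same line. The move adds $ad$ to the height. The uniform digits of $a$ then average the distribution of heights over a long interval, which removes its fine irregularities.

\begin{lemma}\label{descent}
There is an absolute constant $b_0\geqslant10$ with the following property. If $MS\leqslant k$, $b\geqslant b_0$ and $b^7<40k$, then $\cP(b^5)$ implies $\cP(b)$.
\end{lemma}
\begin{proof}
Put $h=b^5$, so that $h<40k/b^2\leqslant k$, and let the measures $\mu_j$ witness $\cP(h)$. Let $\cJ'$ consist of the levels $j$ with $j\pm h\in\cJ$. It omits only $O(k/b^2)$ levels of $\cJ$. Throughout the proof $b$ is sufficiently large.

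\medskip\noindent\emph{Step 1: choosing the lower and upper edges.}
For $j\in\cJ'$ and $s\in\{3b,6b,\dots,3b^4\}$ define the non-negative numbers
\begin{align*}
\Delta^-_{j,s}&=b-H(A_{j+2b}\mid E_{j-s},X_{j-b},A_{j+b}),\\
\Delta^+_{j,s}&=3b-H(X_{j-b}\mid E_{j+s},X_{j+2b},A_{j+2b}).
\end{align*}
Fix $i\in\cJ$. If $j=i+s$, then $X_i$ determines $X_{j-b}$. Conditioning does not increase entropy, so the chain rule gives
\[
\Delta^-_{i+s,s}\leqslant\sum_{i+s+b<r\leqslant i+s+2b}\bigl(1-H(A_r\mid E_i,X_i,A_{r-1})\bigr).
\]
The summands are non-negative. For different $s$ the ranges of $r$ are disjoint and lie in $(i,i+h]$. Therefore
\[
\sum_s\Delta^-_{i+s,s}\leqslant h-H(A_{i+h}\mid E_i,X_i,A_i)\leqslant\Delta_i,
\]
where only terms with $i+s\in\cJ'$ are included. Similarly, if $j=i-s$, then $A_i$ determines $A_{j+2b}$, and
\[
\Delta^+_{i-s,s}\leqslant\sum_{i-s-b\leqslant r<i-s+2b}\bigl(1-H(X_r\mid E_i,X_{r+1},A_i)\bigr).
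\]
These ranges are disjoint and lie in $[i-h,i)$, so $\sum_s\Delta^+_{i-s,s}\leqslant\Delta_i$. There are $b^3$ values of $s$. By lemma~\ref{entropy} we can fix one for which $\sum_{j\in\cJ'}(\Delta^-_{j,s}+\Delta^+_{j,s})=O(kb^{-3}\log b)$. Put $\varepsilon_j=(\Delta^-_{j,s}+\Delta^+_{j,s})^{1/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eps}
\sum_{j\in\cJ'}\varepsilon_j=O\bigl(kb^{-3/2}\sqrt{\log b}\,\bigr).
\end{equation}

Let $G_j$ be the event that $R_{j-s},R_j,R_{j+s}\leqslant b^2$ and $w_{j+s}-w_{j-s}\leqslant b^6$. By item~1 of lemma~\ref{chain}, each $\omega$ violates it for at most $96k/b^2+4sk/b^6$ levels $j\in\cJ'$. Hence
\begin{equation}\label{good}
\sum_{j\in\cJ'}\bigl(1-\Pr(G_j)\bigr)=O(k/b^2).
\end{equation}
By item~2 of the same lemma,
\begin{equation}\label{close}
|\Lambda_{j\pm s}(z)-\Lambda_j(z)|\leqslant b^6+2b^4\qquad\text{on }G_j,\text{ for all }z.
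\end{equation}

\medskip\noindent\emph{Step 2: the height seen from the lower edge.}
In steps 2--4 we fix $j\in\cJ'$ and write
\[
\xi=X_{j-b}\subset\cX=X_{j+2b},\qquad \alpha=A_{j+2b}\subset\cA=A_{j+b},\qquad W=(E_{j-s},\xi,\cA).
\]
The number $\varphi=u_{j-s}+\underline{\cA}\,(\underline\xi-c_{j-s})$ is a function of $W$. On $G_j$ it differs from $\Lambda_{j-s}(\underline\xi)$ by at most $2^{-j-b}(2^{j-b}+b^22^{j-s})\leqslant1$. With~(\ref{close}) this gives
\begin{equation}\label{phi}
|\Lambda_j(\underline\xi)-\varphi|\leqslant2b^6\qquad\text{on }G_j.
\end{equation}
For each value $W_0$ of $W$ put
\[
\gamma(W_0)=\frac{\mu_j(G_j\cap\{W=W_0\})}{\Pr\{W=W_0\}}\in[0,1].
\]
We claim that for every $(j,b)$-box $B$ and every bounded interval $I$,
\begin{equation}\label{coarse}
\Ex\bigl[\gamma(W)\,\ind\{\xi\times\cA=B,\ \varphi\in I\}\bigr]\leqslant M4^{-b}\bigl(|I|+2h^7\bigr).
\end{equation}
The left side equals $\mu_j(G_j\cap\{(x,a)\in B,\ \varphi\in I\})$. Split $B$ into $4^{h-b}$ boxes $X\times A$ of type $(j,h)$. On one of them $\Lambda_j(\underline X)=\Lambda_j(\underline\xi)+a(\underline X-\underline\xi)$, and the last term varies by at most $2^{-j-h}2^{j-b}\leqslant1$. By~(\ref{phi}), $\Lambda_j(\underline X)$ lies in a fixed interval of length $|I|+4b^6+1\leqslant|I|+h^7$. Applying $\cP(h)$ to each box and summing proves~(\ref{coarse}).

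\medskip\noindent\emph{Step 3: moving through the upper edge.}
Let $Z=(E_{j+s},\cX,\alpha)$. Draw $\omega$ from $\Pr$, and then draw $\omega'$ from $\Pr$ conditioned on $Z(\omega')=Z(\omega)$. Both incidences have law $\Pr$, and they are conditionally independent given $Z$. Primes mark quantities that belong to $\omega'$. The two incidences have the same $\cX$, $\alpha$, $\cA$ and $K_{j+s}$. Put $d=\underline{\xi'}-\underline\xi$.

Suppose that $\omega,\omega'\in G_j$. Then $|a-a'|\leqslant2b^22^{-j-s}$ and $|\underline{\xi'}-c_{j+s}|\leqslant2b^22^{j+s}$. The lines $\Lambda_{j+s}$ and $\Lambda'_{j+s}$ pass through the same apex, so at $\underline{\xi'}$ they differ by at most $4b^4$. Using~(\ref{close}) twice,
\[
\bigl|\Lambda'_j(\underline{\xi'})-\Lambda_j(\underline\xi)-ad\bigr|\leqslant2b^6+8b^4.
\]
Since $|d|\,|\alpha|\leqslant|\cX|\,|\alpha|=1$, inequality~(\ref{phi}) now yields
\begin{equation}\label{move}
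\bigl|\Lambda'_j(\underline{\xi'})-(\varphi+d\tilde a)\bigr|\leqslant5b^6\qquad\text{for every }\tilde a\in\alpha.
\end{equation}

Let $\pi$ be the law of $(W,\alpha,\xi')$. Let $\pi^*$ be the law in which $W$ has the same distribution and, given $W$, the intervals $\alpha$ and $\xi'$ are independent and uniform among the $2^b$ dyadic parts of $\cA$ and the $2^{3b}$ dyadic parts of $\cX$. (Note that $W$ determines $\cA$ and $\cX$.) The relative entropy of $\pi$ with respect to $\pi^*$ is
\[
\bigl(b-H(\alpha\mid W)\bigr)+\bigl(3b-H(\xi'\mid W,\alpha)\bigr).
\]
As $Z$ determines $\alpha$, we have $H(\xi'\mid W,\alpha)\geqslant H(\xi'\mid W,Z)=H(\xi\mid Z)$. So the relative entropy is at most $\varepsilon_j^2$, and the total variation distance between $\pi$ and $\pi^*$ is at most $\varepsilon_j$.

Give the pair $(\omega,\omega')$ the weight
\[
\Gamma=\gamma(W)\cdot\min\Bigl\{1,\frac{\pi^*(W,\alpha,\xi')}{\pi(W,\alpha,\xi')}\Bigr\}\cdot
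\ind\bigl\{\omega,\omega'\in G_j,\ |d|\geqslant b^{-2}|\cX|\bigr\},
\]
and define $\nu_j(F)=\Ex[\Gamma\,\ind\{\omega'\in F\}]$ for $F\subseteq\Omega$. Then $\nu_j\leqslant\Pr$, and $\nu_j$ is supported on $G_j$. The three factors of $\Gamma$ lie in $[0,1]$. The first has mean $\mu_j(G_j)$ and the second has mean at least $1-\varepsilon_j$. The event $|d|<b^{-2}|\cX|$ has probability $O(b^{-2})$ under $\pi^*$, and at most $\varepsilon_j$ more under $\pi$. Consequently,
\begin{equation}\label{loss}
1-\nu_j(\Omega)\leqslant\bigl(1-\mu_j(\Omega)\bigr)+3\bigl(1-\Pr(G_j)\bigr)+2\varepsilon_j+O(b^{-2}).
\end{equation}

\medskip\noindent\emph{Step 4: averaging the heights.}
Fix a $(j,b)$-box $X\times A$ and an interval $I$. Let $I^+$ be $I$ extended by $5b^6$ at each end, so $|I^+|\leqslant|I|+b^7$. We estimate
\[
N=\nu_j\{(x,a)\in X\times A,\ \Lambda_j(\underline X)\in I\}.
\]
A pair $(\omega,\omega')$ that contributes to $N$ has $\xi'=X$ and $\cA=A$. By~(\ref{move}) it also has $\varphi+d\alpha\subseteq I^+$. There are at most $2^{3b}$ possible values of $\xi$. Fix one of them, $\xi_0$. It determines $d$, and we may assume that $\rho=|d|\,|A|\geqslant b^{-2}2^b$, because otherwise $\Gamma=0$. Since $\pi\cdot\min\{1,\pi^*/\pi\}\leqslant\pi^*$, the contribution of $\xi_0$ is at most
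\[
2^{-3b}\,\Ex\Bigl[\gamma(W)\,\ind\{\xi=\xi_0,\ \cA=A\}\cdot2^{-b}\sum_{\alpha_0}\ind\{\varphi+d\alpha_0\subseteq I^+\}\Bigr],
\]
where $\alpha_0$ runs over the $2^b$ dyadic parts of $A$. The intervals $\varphi+d\alpha_0$ are disjoint parts of $\varphi+dA$ of length $2^{-b}\rho$. Hence
\[
2^{-b}\sum_{\alpha_0}\ind\{\varphi+d\alpha_0\subseteq I^+\}\leqslant\frac1\rho\int_{I^+}\ind\{\varphi\in v-dA\}\,\mathrm{d}v.
\]
Apply~(\ref{coarse}) to the intervals $v-dA$, which have length $\rho$. The contribution of $\xi_0$ is then at most $2^{-3b}M4^{-b}|I^+|(1+2h^7/\rho)$. Summing over $\xi_0$ gives
\begin{equation}\label{smooth}
N\leqslant\eta\,M4^{-b}\bigl(|I|+b^7\bigr),\qquad\text{where }\eta=1+2b^{37}2^{-b}.
\end{equation}

\medskip\noindent\emph{Step 5: removing edges that serve many levels.}
Let $F_j=G_j\cap\{\tau(E_j)-j\geqslant b^7\}$. On $F_j$ we have $E_{j+s}=E_j$ by~(\ref{tau}). So the pair $(j,E_j)$ determines both $c_j$ and $a_{j+s}$, and confines $(x,a)$ to the rectangle
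\[
|x-c_j|\leqslant b^22^j,\qquad|a-a_{j+s}|\leqslant b^22^{-j-s}.
\]
As $s\leqslant h$, this rectangle meets at most $36b^42^{-s}4^h$ boxes of type $(j,h)$. Items 1 and~3 of lemma~\ref{cells}, applied to $\cP(h)$, give
\[
\sum_{j\in\cJ'}\mu_j(F_j)\leqslant h^7S\cdot36b^42^{-s}\cdot2Mh^7\leqslant72b^{74}2^{-3b}k.
\]
Since $\Pr(F_j)\leqslant\mu_j(F_j)+1-\mu_j(\Omega)$, it follows that
\begin{equation}\label{jumps}
\sum_{j\in\cJ'}\Pr(F_j)=O(k/b^2).
\end{equation}

Finally, for $j\in\cJ'$ let $\tilde\mu_j$ be the restriction of $\nu_j/\eta$ to $\Omega\setminus F_j$. For the other levels put $\tilde\mu_j=0$. These measures satisfy item~2 of $\cP(b)$ because they are supported on $G_j\setminus F_j$, and item~3 by~(\ref{smooth}). Combining (\ref{eps}), (\ref{good}), (\ref{loss}) and~(\ref{jumps}) with item~1 of $\cP(h)$, we obtain
\[
\sum_{j\in\cJ}\bigl(1-\tilde\mu_j(\Omega)\bigr)=O\bigl(kb^{-3/2}\sqrt{\log b}\,\bigr).
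\]
This is at most $k/b$ once $b$ exceeds an absolute constant, which proves item~1.
\end{proof}

\section{Strip patterns}\label{strips}

We can now prove the main result.

\begin{theorem}\label{main}
There are absolute constants $\varkappa>0$ and $m_0$ such that every $(C,Q)$-family $\cL$ on an image of width $n$ with $V(\cL)\geqslant m_0C|\cL|>0$ satisfies
\[
\OR(\cL)\geqslant\varkappa\,\frac{V(\cL)}{QC^2n}\,\log^3\frac{V(\cL)}{C|\cL|}.
\]
\end{theorem}
\begin{proof}
Take a circuit of size $S=\OR(\cL)$ and use the notation~(\ref{parameters}). Choose $m_0$ so that~(\ref{span}) holds and $k\geqslant b_0$. Suppose first that $MS\leqslant k$. We show by downward induction that $\cP(b)$ holds for all integers $b$ with $b_0\leqslant b\leqslant k$. If $b^7\geqslant40k$, this is lemma~\ref{base}. Otherwise $b<b^5\leqslant k$, so $\cP(b^5)$ is already known and lemma~\ref{descent} applies.

Item~4 of lemma~\ref{cells} with $b=b_0$ now gives $MS\geqslant k/(36b_0^{28})$. This inequality also holds when $MS>k$. Substituting the value of $M$,
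\[
S\geqslant\frac{Vk^3}{144\,b_0^{28}\,QC^2n}.
\]
It remains to note that $k\geqslant\frac18\log m$.
\end{proof}

Together with propositions~\ref{measures} and~\ref{strip_family} this gives the announced improvement of the strip pattern theorem of~\cite{khanipov}.

\begin{corollary}\label{strip_cor}
Let $\cL_n$ be strip pattern sets of a fixed width and a fixed density on $n\times n$ images, with $|\cL_n|=O(n^2)$ and $V(\cL_n)=\Omega(n^3)$. Then each of $\OR(\cL_n)$, $\SUM(\cL_n)$, $\OR2(\cL_n)$ and $\SUM2(\cL_n)$ is $\Omega(n^2\log^3n)$.\qed
\end{corollary}

\begin{remark}
The proof uses only which pixels can reach which outputs. So theorem~\ref{main} also bounds the size of a linear circuit with positive edge weights, such as a scheme with linear interpolation, whenever the supports of its outputs form a family that satisfies the hypotheses.
\end{remark}

\section{Fast Hough transform}\label{fht}

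We now let the algorithm choose its own patterns and restrict only their deviation from the lines.

\begin{definition}
A \emph{$C$-accurate Hough transform} on an $n\times n$ image assigns to each line~(\ref{lines}) a function $y_{e,\beta}\colon\{0,\dots,n-1\}\to\mathbb{Z}$ such that
\[
\Bigl|y_{e,\beta}(x)-\frac{e}{n-1}\,x-\beta\Bigr|\leqslant C\qquad\text{for all }x.
\]
Its patterns are the non-empty intersections of the graphs of these functions with the image.
\end{definition}

The next construction is the FHT with heights rounded to a finer grid. It is a form of the superpixel method~\cite{brady,sp}, and we include a proof to display the dependence on $C$.

\begin{proposition}\label{upper}
For $1\leqslant C\leqslant\log n$ some $C$-accurate Hough transform can be computed with $O(n^2\log^3n/C^2)$ binary additions.
\end{proposition}
\begin{proof}
Put $r=\lceil\log n\rceil$ and $q=\lceil(r+2)/C\rceil=O(\log n/C)$. Let $0\leqslant j\leqslant r$, let $z\in[0,2^r)$ be a multiple of $2^j$, and let $u,v\in q^{-1}\mathbb{Z}\cap[-n,3n]$ satisfy $0\leqslant v-u\leqslant2^j$. Define
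\begin{align*}
T_0(z,u,v)&=\bigl\{\bigl(z,\lfloor u+\tfrac12\rfloor\bigr)\bigr\},\\
T_j(z,u,v)&=T_{j-1}(z,u,t)\cup T_{j-1}(z+2^{j-1},t,v),\qquad t=q^{-1}\lfloor q(u+v)/2\rfloor.
\end{align*}
Both $t-u$ and $v-t$ lie in $[0,2^{j-1}]$, so the recursion is well defined. By induction, $T_j(z,u,v)$ has one point in each of the columns $z,\dots,z+2^j-1$. These points are within vertical distance $\frac12+\frac{j}{2q}$ of the segment from $(z,u)$ to $(z+2^j,v)$.

Assign to the line~(\ref{lines}) the set $T_r(0,\beta,v)$, where $v$ is the height of the line at $x=2^r$ rounded down to $q^{-1}\mathbb{Z}$. The deviation is at most $\frac12+\frac{r+2}{2q}\leqslant C$. Points outside the image are treated as zeros and dropped. Each union is disjoint and takes at most one addition. Their number is at most
\[
\sum_{j=1}^r2^{r-j}(4nq+1)(2^jq+1)=O(n^2q^2r).\qedhere
\]
\end{proof}

\begin{theorem}\label{tradeoff}
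Let $1\leqslant C\leqslant\log n$. In each of the four measures, the least complexity of a $C$-accurate Hough transform on an $n\times n$ image is
\[
\Theta\bigl(n^2\log^3n\,/\,C^2\bigr)
\]
as $n\to\infty$, with constants independent of $C$.
\end{theorem}
\begin{proof}
The upper bound is proposition~\ref{upper}. For the lower bound take any $C$-accurate transform $\cL$, with the lines~(\ref{lines}) as axes. For fixed $x$ and $e$, the condition $y_{e,\beta}(x)\in I$ leaves at most $|I|+2C+1$ values of $\beta$. So $\cL$ is a $(C,3)$-family. Again for fixed $x$ and $e$, at least $n-2C-2$ of the lines have height in $[C,n-1-C]$ at $x$, and each of them gives an incidence. Hence $V(\cL)\geqslant n^2(n-2C-2)$, while $|\cL|\leqslant2n^2$. For large $n$ we get $V(\cL)/(C|\cL|)\geqslant\sqrt n$. Apply theorem~\ref{main} and proposition~\ref{measures}.
\end{proof}

For constant $C$ this matches the $O(n^2\log^3n)$ cost of FHT2SP~\cite{sp}. At the other end of the range we obtain the following statement.

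\begin{corollary}
If $C_n$-accurate Hough transforms are computed by addition-only circuits of size $O(n^2\log n)$, then $C_n=\Omega(\log n)$.
\end{corollary}
\begin{proof}
When $C_n\leqslant\log n$, apply theorem~\ref{tradeoff} with $C=\max(C_n,1)$.
\end{proof}

Thus no other choice of patterns can improve the order of the FHT's deviation at the same asymptotic cost. We finish by checking that corollary~\ref{strip_cor} is attained within the class of definition~\ref{strip_def}.

\begin{proposition}\label{tight_prop}
There are strip pattern sets $\cL_n$ of width $2$ and density $27$ on $n\times n$ images with $|\cL_n|=\Theta(n^2)$ and $V(\cL_n)=\Theta(n^3)$, for which all four measures are $\Theta(n^2\log^3n)$.
\end{proposition}
\begin{proof}
Take the transform of proposition~\ref{upper} with $C=1$ and keep the $\Theta(n^2)$ lines with $\beta\geqslant1$ and $\beta+e\leqslant n-2$. Each of their patterns has $n$ pixels and lies in a strip of width $2$. Suppose that the pattern of a line of elevation $e$ lies in a strip of width $2$ and elevation $e'$. Comparing the first and last columns gives $|e-e'|\leqslant2(1+\sqrt2)<5$, which leaves at most $9$ values of $e$. For each of them at most $3$ lines pass within vertical distance $1$ of a given pixel. So the density is at most $27$, and in particular no pattern occurs more than $27$ times. Delete the repetitions. The complexity bounds follow from proposition~\ref{upper} and corollary~\ref{strip_cor}.
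\end{proof}

\section{Conclusion}\label{conclusion}

For addition-only and $\vee$-only circuits, the optimal lower bound for strip pattern sets of bounded width and density, with $\Theta(n^2)$ patterns and volume $\Omega(n^3)$, is of order $n^2\log^3n$. For the Hough transform with deviation $C$ between $1$ and $\log n$, the optimal cost is of order $n^2\log^3n/C^2$.

The bound is tight for the class as a whole. Particular members, such as the lines rounded to the nearest pixel, may be much harder, and we do not determine their complexity. The constants in theorem~\ref{main} are far from practical, so it would be useful to have a proof that gives a meaningful bound for realistic image sizes.

Our argument depends on the growth of convex hulls along a circuit, which fails when cancellation is possible. Whether constant deviation can be achieved with $o(n^2\log^3n)$ additions and subtractions is a natural next question. One may also ask for the corresponding trade-offs when the deviation is bounded only on average, and for lines and planes in three-dimensional images.

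\end{document}
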